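# Spectral Bias in Deep Nonlinear Diffusion Models: Sharp Training Times for Dense Networks and U-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast the generated distribution of a deep nonlinear diffusion model approaches the data during training. The denoiser has arbitrary width and any fixed depth, its output layer also reads the input, and all weights are trained by gradient flow. The data need not be Gaussian and have covariance spectrum $\lambda_k\approx k^{-a}$ with $a>1$. For dense networks, the KL divergence between data and generated samples decays as $\tau^{-(1-1/a)}$ in the training time $\tau$, and resolving $k$ modes requires time $1/\lambda_k$. The inverse-variance law of linear denoisers therefore survives feature learning. For U-Nets with an output head at each resolution, the divergence decays as $\tau^{-1}$ and the required time is $1/(k\lambda_k)$. Within that time, such a U-Net learns any self-similar image distribution, including its non-Gaussian structure, to any fixed excess log-loss per mode. For spectra close to that of natural images, $k\lambda_k$ is nearly constant, so all scales are learned almost together.

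## 1 Introduction

A diffusion model is trained by regression but judged by the distribution it generates. Wang and Pehlevan [1] asked which parts of that distribution are learned first, and how the architecture changes the order. They solved the problem for linear denoisers, where a mode of variance $\lambda$ is learned at time about $1/\lambda$. Their experiments raised two further questions.

(i) Deep nonlinear dense networks show a similar bias. Can it be proved when the features move and the data are not Gaussian?

(ii) Convolutional U-Nets learn many modes almost simultaneously. Which law do they follow?

We answer both for networks with a linear skip path, without solving the training dynamics. Three inequalities hold along every training trajectory. They show that an early-stopped denoiser becomes a contraction once a few of its internal coordinates are fixed, so its samples cluster around too few points to cover the data. The same inequalities give matching upper bounds. In both architectures, the time to learn a mode is the reciprocal of the *total variance of the modes that share its output weights*.

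**Main contributions.**

1. **The inverse-variance law with feature learning.** We prove matching upper and lower bounds on the error of the generated distribution for deep dense networks and non-Gaussian data (Theorem 4.3).
2. **A different law for U-Nets.** Sharing output weights within each resolution replaces $1/\lambda_k$ by $1/(k\lambda_k)$, again with matching bounds (Theorem 5.1a).
3. **Learning beyond second moments.** U-Nets learn every self-similar field at this speed, with no mixing, Markov or log-concavity assumption. A dense output layer on the same features is slower by a factor $k$, up to logarithms (Theorem 5.1b,c).

## 2 Related Work and Motivation

**Linear denoisers.** The closest work is [1]. It derives the $1/\lambda$ law for linear networks, identifies a speed-up from weight sharing, and leaves U-Nets open. Del Bono et al. [2] find critical slowing down in a linear convolutional score model of a Gaussian field, and largely remove it with a second linear layer.

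**Nonlinear diffusion learning theory.** Random-feature and kernel models separate the timescales of generalization and memorization [3, 4, 5]. In the proportional kernel regime, the generated distribution is asymptotically Gaussian during the generalization phase [5]. Feature learning has been analyzed for specific shallow denoisers and data models [6, 7, 8]. We know of no earlier matching bounds on the generated distribution for deep feature-learning denoisers.

**Multiscale structure.** Natural images are approximately scale invariant [9, 10]. Wavelet factorizations improve the conditioning of estimation and sampling [11, 12], much as multilevel preconditioners do for elliptic equations [13]. U-Nets are related to Haar wavelets in [14], and optimal local denoisers are studied in [15]. These works motivate our architecture. Our subject is its training time.

**Origins of the tools.** We use the regret argument of online gradient descent [16], the energy bound on parameter displacement [17, 18], and the variational bound for diffusion [19, 20]. Fixing a few coordinates so that the rest contract is the idea of determining modes [21]. The new step is to combine these into a bound on the complexity of the generated samples.

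## 3 Background

### 3.1 Score-based diffusion models

Let $x\sim p$ on $\mathbb R^d$, let $z\sim\mathcal N(0,\mathbf I)$, and let $p_s$ be the law of $x+sz$. Fix $a>1$ and $h\in(0,1]$, and put
$$t_i=\sigma_i^{-2}=(1+h)^i,\qquad k_i=t_i^{1/a}.$$
The sampler takes $S$ steps. Write $\sigma=\sigma_S$ and $k=k_S$, and assume $2\le k\le d$. For the spectra considered below, $k$ is of the order of the number of modes above the final noise level.

Given denoisers $D_0,\dots,D_{S-1}$, the ancestral (DDPM) sampler [19] is
$$y_0=\xi_0,\qquad y_{i+1}=\frac{y_i+hD_i(y_i)}{1+h}+\sigma_{i+1}\sqrt{\frac h{1+h}}\;\xi_{i+1},\tag{1}$$
with independent standard Gaussian vectors $\xi_i$. The training loss is
$$\mathcal L=\sum_{i<S}w_i\mathcal L_i,\qquad \mathcal L_i=\mathbb E|D_i(x+\sigma_iz)-x|^2 .$$
Except in Section 5.3, we use the likelihood weights $w_i=ht_i/t_S$, whose sum is below one.

Let $q_\tau$ be the law of $y_S$ after training for time $\tau$. We measure the excess log-loss per resolved mode,
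$$\mathcal E(\tau)=\frac1k\,\mathrm{KL}(p_\sigma\,\|\,q_\tau).$$

### 3.2 Power-law data and the optimal denoiser

Let $\Sigma=\mathbb E\,xx^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi_n$ project onto the top $n$ eigenvectors, with $\Pi_n=\mathbf I$ for $n\ge d$. Put $\mathrm{mmse}(s)=\mathbb E|x-\mathbb E[x\mid x+sz]|^2$. We assume, for $1\le n\le d$,
$$\text{(A1)}\quad \lambda_n\le C_0n^{-a},\qquad\qquad \text{(A2)}\quad \mathrm{mmse}(n^{-a/2})\ge c_0n^{1-a}.$$
Under (A1), the best linear denoiser has error $O(n^{1-a})$ at this noise level. So (A2) allows nonlinear denoising to gain any constant factor. The two assumptions imply $\lambda_n\asymp n^{-a}$ for $n$ up to a constant fraction of $d$.

**Conventions.** Constants $C_0,c_0$ depend only on $a$ and the constants in the data assumptions. Constants $C,c$ may also depend on $h$, the depth, the kernel sizes, and the accuracy and random field in Section 5. None depends on $d$, $k$, $\tau$ or the widths, and all may change between lines. We put $\ell=\log d$ and take $d$ large, so that $S\le C\ell$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\ell^C$.

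Let $I(s)$ be the mutual information between $x$ and $x+sz$. The next lemma is the usual variational bound.

**Lemma 3.1** (proof in App. A). *For any denoisers, the law $q$ of $y_S$ satisfies*
$$\mathrm{KL}(p_\sigma\|q)\le \tfrac12\mathbb E|x|^2+\tfrac12\sum_{i<S}ht_i\mathcal L_i-I(\sigma).\tag{2}$$
*Under (A1),*
$$\tfrac12\sum_{i<S}ht_i\,\mathrm{mmse}(\sigma_{i-1})\le I(\sigma)+C_0hk.\tag{3}$$

With likelihood weights, the middle term of (2) is $k^a\mathcal L/2$.

## 4 Learning with a Deep Dense Denoiser

**Problem set-up.** The hidden layers are
$$g_0=y,\qquad g_l=f_{l,i}\big(g_{l-1},\,W_lg_{l-1}+b_{l,i}\big),\qquad 1\le l\le L.\tag{4}$$
The depth $L$ is fixed and the widths are arbitrary. The matrices $W_l$ are shared across noise levels. The maps $f_{l,i}$ are fixed and $K$-Lipschitz, and $\|W_l(0)\|_{\rm op}\le K$, where $K=\tilde O(1)$. This covers the usual activations, residual connections and concatenations. It includes the feature-learning scaling of [22]. The denoiser is
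$$D_i(y)=B_i\begin{pmatrix}y\\ g_L\end{pmatrix},\qquad B_i(0)=0.\tag{5}$$
We call $B_i$ the readout. Deleting $g_L$ gives the one-layer linear denoiser of [1], without bias.

Write $\Theta=(B,\theta)$, where $\theta$ collects the hidden parameters. Norms of parameters are Frobenius norms. A *training trajectory* is a locally absolutely continuous curve with
$$\dot B=-\nabla_B\mathcal L,\qquad \int_{\tau'}^{\tau}\|\dot\Theta\|^2\le \mathcal L(\tau')-\mathcal L(\tau)\quad(\tau'\le\tau).\tag{6}$$
Gradient flow of a $C^1$ loss satisfies (6), also when some hidden weights are frozen or projected onto a convex set. For nonsmooth activations we take (6) as the meaning of gradient flow. Our results hold for every such trajectory.

### 4.1 Weight dynamics

**Lemma 4.1** (proof in App. A). *Along every training trajectory:*

*(a) For every fixed readout $B^*$ and every $i$,*
$$\frac1\tau\int_0^\tau\big[\mathcal L_i(s)-\mathcal L_i(B_i^*,\theta(s))\big]\,ds\le\frac{\|B_i^*\|^2}{2w_i\tau}.$$
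*Consequently $\mathcal L(\tau)\le\sup_{s\le\tau}\mathcal L(B^*,\theta(s))+\|B^*\|^2/(2\tau)$.*

*(b) Let $\mathcal L_*\ge0$ be a lower bound on the loss. If $\mathcal L(s)-\mathcal L_*\le\Gamma/s$ on $[1,T]$, then for $s\le T$,*
$$\|\Theta(s)-\Theta(0)\|\le\sqrt{\mathcal L(0)}+\sqrt\Gamma\,(1+\log_2T).$$

*(c) $B_i(\tau)B_i(\tau)^\top\preceq\tau\Sigma$.*

*Interpretation.* By (a), the network keeps pace with its linear path. By (b), this leaves little loss with which to move the hidden weights. By (c), the readout stays small in low-variance directions, whatever the features do.

### 4.2 Sampling dynamics during training

Call $F:\mathbb R^d\to\mathbb R^d$ **$n$-simple** if $F(y)=H(y,\kappa(y))$, where $\kappa:\mathbb R^d\to\mathbb R^n$ is $\Lambda$-Lipschitz and
$$|H(y,u)-H(y',u')|\le\frac{|y-y'|}{10S}+\Lambda|u-u'|,\qquad\Lambda=d^C.$$
Thus $F$ is a strong contraction once $n$ numbers are held fixed.

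**Proposition 4.2** (proof in App. B). *Assume (A1) and (A2). Suppose every $D_i$ is $n$-simple, where $n\ge1$ and $N:=\lceil n\ell^4\rceil\le ck$. Then the projections of $p_\sigma$ and $q$ onto the top $O(N)$ modes satisfy*
$$\mathrm{KL}\ge cN^{1-a}/\sigma^2,\qquad \mathrm{TV}\ge c,\qquad W_2^2\ge cN^{1-a}.$$
*The same holds for the deterministic (DDIM) sampler*
$$y_{i+1}=D_i(y_i)+\tfrac{\sigma_{i+1}}{\sigma_i}\big(y_i-D_i(y_i)\big).$$

A large denoising loss does not by itself imply bad samples. The proposition therefore bounds the samples directly.

### 4.3 The inverse-variance law

**Theorem 4.3** (Dense networks; proof in App. C). *Assume (A1) and (A2).*

*(a) For $1\le\tau\le k^a/\ell^C$,*
$$\mathcal E(\tau)=\tilde\Theta\Big((k^a/\tau)^{1-1/a}\Big).$$
*The lower bound already holds for the projections of $p_\sigma$ and $q_\tau$ onto the top $\tilde O(\tau^{1/a})$ modes. These projections have $\mathrm{TV}\ge c$ and $W_2^2=\tilde\Omega(\tau^{-(1-1/a)})$.*

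*(b) For all $\tau>0$,*
$$\mathcal E(\tau)\le\frac1k\mathrm{KL}\big(p_\sigma\,\|\,\mathcal N(0,\Sigma+\sigma^2\mathbf I)\big)+C_0\Big(\frac1k+h+\frac{k^a}{h\tau}\Big).$$

*Interpretation.* Up to logarithms, no network of the form (5) learns the joint law of the top $n$ modes before time $n^a\approx1/\lambda_n$. Conversely, by time of order $1/\lambda_k$, every such network is almost as good as the Gaussian fit. No bound on the trained hidden weights is assumed.

Practical denoisers often add a fixed multiple of their input [23]. This does not remove the barrier.

**Proposition 4.4** (proof in App. C). *Assume (A1), (A2) and $k\ge d/2$. Add $c_iy$ to (5), for any fixed $c_i\in[0,1]$. Then $\mathcal E(\tau)\ge c$ for all $\tau\le d^a/\ell^C$.*

## 5 Multiscale Convolutional Networks

### 5.1 U-Nets and self-similar images

An image is now a mean-zero function on $[0,1]^2$ that is constant on a grid of $2^J\times2^J$ pixels. We use the $L^2$ norm, and $d=4^J-1$. The orthonormal Haar coefficients of an image are $y_{j,v}\in\mathbb R^3$. Here $0\le j<J$ is the band, and $v$ runs over the $4^j$ dyadic cells of side $2^{-j}$. We replace (A1) by
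$$\text{(A1}'\text{)}\qquad V_j:=\sum_v\mathbb E|x_{j,v}|^2\le C_04^{-(a-1)j}.$$
This implies (A1), because $\sum_{n\ge4^j}\lambda_n\le\sum_{j'\ge j}V_{j'}$.

**Architecture.** Each resolution has one output head, shared across positions:
$$D_i(y)_{j,v}=2^{-j}B_{ij}\,\phi_{j,v},\qquad \phi_{j,v}=\big(\gamma_{ij}2^jy_{j,v},\ \gamma_{ij}\psi_{j,v},\ g_{j,v}\big),\qquad B_{ij}(0)=0.\tag{7}$$
The factor $2^j$ converts Haar coefficients to pixel units. The gain $\gamma_{ij}=(1+4^j\sigma_i^2)^{-1/2}$ normalizes the noise. Neither depends on the data.

The features $\psi$ come from one ReLU convolution with $M$ channels. Take the window of $(2r+1)\times(2r+1)$ cells centred at $v$. Let $P_{j,v}y$ list the averages of $y$ over its subcells of side $2^{-j-r}$, with their mean subtracted. Then
$$\psi_{j,v,m}=M^{-1/2}\,\mathrm{relu}\big(\omega_m\cdot(P_{j,v}y,\ 2^j\sigma_i)\big),$$
and $\psi_{j,v}=0$ if the window leaves the image. The filters $\omega_m$ start as independent standard Gaussians and are trained.

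The features $g_{j,v}$ are the output of a deep trunk of the form (4). Its layers carry feature maps at all resolutions, with squared norm $\sum_j4^{-j}\sum_v|g_{j,v}|^2$. The $W_l$ are convolutions of bounded kernel size, parametrized by their kernels. Pooling, upsampling and skip connections belong to the maps $f_{l,i}$. Our upper bounds do not use this structure and hold for a trunk of any depth or design.

The loss has bounded curvature in the readout weights attached to $y$ and $\psi$, as it does for the linear path in (5). The speed-up below is therefore not a hidden increase of the learning rate.

**Self-similar data.** Let $X$ be a random locally square-integrable function on $\mathbb R^2$, defined modulo constants, whose oscillation in $L^2([0,1]^2)$ has finite second moment. Call $X$ *self-similar* if
$$2^{j(a-1)}X\big(2^{-j}(\cdot+v)\big)\overset{d}{=}X\qquad\text{for all }j\in\mathbb Z,\ v\in\mathbb Z^2.\tag{8}$$
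The image $x$ keeps the Haar coefficients of $X$ on $[0,1]^2$ with $0\le j<J$. Examples include fractional Brownian fields and non-Gaussian Poisson superpositions of shapes with power-law sizes, in the spirit of [10].

Such images satisfy (A1′). They satisfy (A2) unless $x_{0,0}$ can be recovered exactly from $X$ observed on the whole plane in white noise of level $2^{-a}$ (App. D.2).

### 5.2 The inverse band-variance law

**Theorem 5.1** (U-Nets; proof in App. D). *The following hold with probability at least $1-Ce^{-cM}$ over the initial filters.*

*(a) Assume (A1′) and (A2). For $1\le\tau\le k^{a-1}/\ell^C$,*
$$\mathcal E(\tau)=\tilde\Theta\big(k^{a-1}/\tau\big).$$
*The lower bound already holds for the projections onto the top $\tilde O(\tau^{1/(a-1)})$ modes. These projections have $\mathrm{TV}\ge c$ and $W_2^2=\tilde\Omega(1/\tau)$.*

*(b) Let $X$ be any self-similar field and let $\varepsilon>0$. Fix $h$ small enough and then $r$ large enough, both independently of $d$ and $k$. If $k\ge C$ and $M\ge C\ell^4$, then*
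$$\mathcal E(\tau)\le\varepsilon\qquad\text{for all }\tau\ge C\ell^2k^{a-1}.$$

*(c) In the setting of (b), take instead a dense network (5) whose vector $g_L$ contains all the features $2^{-j}\gamma_{ij}\psi_{j,v}$, with frozen filters. Then $\mathcal E(\tau)\le\varepsilon$ for all $\tau\ge Ck^a$.*

*Interpretation.* The band containing mode $k$ has about $k$ modes and total variance about $k\lambda_k$. All of them push on the same head. On self-similar data satisfying (A2), the U-Net therefore learns $k$ modes in time
$$\tilde\Theta\Big(\frac1{k\lambda_k}\Big)=\tilde\Theta\big(\lambda_k^{-\alpha}\big),\qquad \alpha=1-\frac1a .$$
By part (c) and Theorem 4.3a, a dense readout on the same patch features takes time $\tilde\Theta(1/\lambda_k)$. Natural images have $a$ close to $1$ [9], so $\alpha$ is close to $0$. This gives a mechanism for the near-simultaneous emergence reported in [1].

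### 5.3 Order of learning within one run

The same times order the scales within a single run. Take equal weights $w_i=1/S$. Constrain $\|W_l\|_{\rm op}\le K$ during training, and freeze the filters $\omega_m$. Let $\mathcal E_n$ be the error per mode of the sampler stopped at step $n$. Put $T_n=k_n^a$ for (5) and $T_n=k_n^{a-1}$ for (7).

**Corollary 5.2** (proof in App. E). *The following hold simultaneously for all $n\le S$ with $k_n\ge\ell^C$.*

*(a) Under the assumptions of Theorem 4.3a or 5.1a, $\mathcal E_n(\tau)\ge1$ for $1\le\tau\le T_n/\ell^C$.*

*(b) In the settings of Theorem 5.1b,c, the average of $\mathcal E_n$ over $[0,\tau]$ is at most $\varepsilon$ whenever $\tau\ge\ell^CT_n$.*

*For Gaussian data satisfying (A1) and (A2), with mean zero and $h$ small enough, both statements hold for every dense network (5), without the constraint on $W_l$.*

**Table 1. Summary of results, up to logarithmic factors.**

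| | Dense network | U-Net |
|---|---|---|
| Modes sharing a readout | $1$ | $\asymp k$ |
| $\sigma^2\,\mathrm{KL}(p_\sigma\Vert q_\tau)$ before convergence | $\tau^{-(1-1/a)}$ | $\tau^{-1}$ |
| Time to resolve $k$ modes | $1/\lambda_k$ | $1/(k\lambda_k)$ |
| Spectral exponent $\alpha$ | $1$ | $1-1/a$ |

## 6 Discussion

The inverse-variance law does not require a linear network, Gaussian data or fixed features. It comes from a readout that treats each mode separately. Sharing the readout within each scale changes its exponent from $1$ to $1-1/a$.

**What the bounds measure.** The lower bounds hold in KL, total variation and Wasserstein distance. The upper bounds concern log-loss per mode. They do not imply convergence in total variation or of each generated variance. They rest on the skip features: we show that the deep trunk cannot obstruct learning, but not that it helps. The window size and constants in Theorem 5.1b depend on the field and are not explicit.

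**Relevance of the assumptions.** As in the theory of [1], we use the population loss, gradient flow and prediction of the clean sample. The experiments in [1] use Adam and rescaled outputs, and their U-Nets differ from (7), so our comparison with them is qualitative. The logarithmic factors in the lower bounds grow with depth. Networks whose depth grows with resolution, adaptive optimizers and the endpoint $a=1$ need further work.

# Appendix

## A Detailed Derivations: General Analysis

We use the following standard facts.

- As a function of $t=s^{-2}$, the information $I$ vanishes at $t=0$ and has derivative $\mathrm{mmse}/2$, which is nonincreasing [24].
- If $\mathbb E(x-\mu)(x-\mu)^\top\preceq Q$ for some fixed $\mu$, then $I(s)\le\frac12\log\det(\mathbf I+tQ)\le\frac t2\operatorname{tr}Q$.
- A real $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$. It deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/(2A^2)}$ [25].

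Comparison with an integral, and summation of geometric series, give
$$\sum_n\log(1+t\lambda_n)\le C_0t^{1/a},\qquad h\sum_{i<S}k_i\le C_0k,\qquad \sum_{i<S}\frac{ht_i}{t_S}k_i^{1-a}\le C_0k^{1-a}.\tag{9}$$

**Proof of Lemma 3.1.** In the variables $Y_i=t_iy_i$, the sampler is
$$Y_{i+1}=Y_i+ht_iD_i(Y_i/t_i)+\sqrt{ht_i}\,\xi_{i+1}.$$
Let $Q$ be its path law. Let $P_x$ be the law of $(t_ix+\mathsf B_{t_i})_{i\le S}$, where $\mathsf B$ is a Brownian motion, and let $P=\mathbb E P_x$. The chain rule gives
$$\mathbb E\,\mathrm{KL}(P_x\|Q)=\tfrac12\mathbb E|x|^2+\tfrac12\sum_{i<S}ht_i\mathcal L_i .$$
The endpoint $Y_S$ is sufficient for $x$, so the left side equals $\mathrm{KL}(P\|Q)+I(\sigma)$. Data processing gives (2).

For (3), note that $ht_i=(1+h)^2(t_{i-1}-t_{i-2})$. By monotonicity of the mmse, the left side of (3) is at most $(1+h)^2I(\sigma)$. By (9), $I(\sigma)\le C_0k$. ∎

**Proof of Lemma 4.1.** (a) For fixed $\theta$, the loss $\mathcal L_i$ is convex in $B_i$. Hence
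$$\tfrac d{ds}\|B_i-B_i^*\|^2=-2w_i\langle\nabla_{B_i}\mathcal L_i,B_i-B_i^*\rangle\le-2w_i\big[\mathcal L_i(s)-\mathcal L_i(B_i^*,\theta(s))\big].$$
Integration gives the first claim. For the second, sum with weights $w_i$ and use that $\mathcal L$ is nonincreasing.

(b) By Cauchy–Schwarz and (6), the path has length at most $\sqrt{\mathcal L(0)}$ on $[0,1]$. On $[s,\min(2s,T)]$ its length is at most $\sqrt{s(\mathcal L(s)-\mathcal L_*)}\le\sqrt\Gamma$. Sum over $s=1,2,4,\dots$.

(c) For any vector $u$,
$$\tfrac d{ds}|B_i^\top u|^2=4w_i\,\mathbb E\big[(u\cdot x-u\cdot D_i)(u\cdot D_i)\big]\le w_i\,\mathbb E(u\cdot x)^2 .$$
Integrate and use $w_i\le1$. ∎

Parts (a) and (b) use only (6), the zero initial readout, and the fact that $D_i$ is affine in $B_i$. They therefore apply to (7) as well. In (7), the head $B_{ij}$ produces exactly the band-$j$ output. The computation in (c), summed over that band, gives
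$$\|B_{ij}(\tau)\|^2\le\tau V_j.\tag{10}$$

## B Detailed Derivations for the Sampler

**Lemma B.1** (Simple denoisers need few codes). *Let $F_0,\dots,F_{S-1}$ be $n$-simple. Consider*
$$y_0=\xi_0,\qquad y_{i+1}=\beta_iy_i+\alpha_iF_i(y_i)+\zeta_i\xi_{i+1},$$
*with $\beta_i\in[\frac12,1]$ and $\alpha_i,\zeta_i\in[0,1]$. Let $\mathcal N(0,s^2\mathbf I)$ be the law that $y_S$ would have if all $F_i$ vanished. There are at most $e^R$ functions $y^{\mathbf c}$ of $\xi=(\xi_0,\dots,\xi_S)$, with $R\le Cn\ell^3$, such that:*

*(i) with probability at least $1-e^{-d^a}$, some $y^{\mathbf c}$ is within $\sigma$ of $y_S$;*

*(ii) each $y^{\mathbf c}$ is $\frac54s$-Lipschitz and has standard deviation at least $\frac34s$ in every direction.*

*Proof.* Write $F_i(y)=H_i(y,\kappa_i(y))$ and $\delta=1/(10S)$. Each step is $d^C$-Lipschitz, so the map $\xi\mapsto(\kappa_i(y_i))_{i<S}\in\mathbb R^{nS}$ is $d^{CS}$-Lipschitz.

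With probability at least $1-e^{-d^a}$, we have $|\xi|\le\sqrt{d(S+1)}+\sqrt{2d^a}$. On this event the vector $(\kappa_i(y_i))_i$ lies in a fixed ball of radius $d^{CS}$. Cover that ball by a net of mesh $\sigma/(2S\Lambda)$. Since $\sigma\ge d^{-a/2}$, the net can be chosen with logarithmic size at most $CnS^2\ell\le Cn\ell^3$.

For a net point $\mathbf c=(\mathbf c_i)$, run the recursion with $H_i(\cdot,\mathbf c_i)$ in place of $F_i$ and with the same noise. Call the iterates $y_i^{\mathbf c}$, and put $y^{\mathbf c}=y_S^{\mathbf c}$. For the net point nearest to $(\kappa_i(y_i))_i$,
$$|y_{i+1}-y^{\mathbf c}_{i+1}|\le(1+\delta)|y_i-y_i^{\mathbf c}|+\frac{\sigma}{2S}.$$
Since $(1+\delta)^S<2$, this proves (i).

For (ii), let $y_i^\circ\sim\mathcal N(0,s_i^2\mathbf I)$ be the iterates with all $F_i=0$. Then $y_i^\circ$ is $s_i$-Lipschitz in $\xi$, and $s_{i+1}\ge\beta_is_i\ge s_i/2$. Let $e_is_i$ be the Lipschitz constant of $y_i^{\mathbf c}-y_i^\circ$. We have $e_0=0$ and
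$$e_{i+1}s_{i+1}\le\beta_ie_is_i+\delta(1+e_i)s_i.$$
Thus $1+e_{i+1}\le(1+2\delta)(1+e_i)$, and $e_S\le \exp(1/5)-1<1/4$. So $y^{\mathbf c}$ is $y_S^\circ$ plus an $s/4$-Lipschitz function, whose standard deviation in any direction is at most $s/4$. Both claims follow from the triangle inequality. ∎

**Lemma B.2** (The data need many codes). *Under (A1) and (A2), there are constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $C_1\le N\le d$, $\Pi=\Pi_{\lceil C_1N\rceil}$ and $\rho=c_1N^{(1-a)/2}$. Every set $\mathcal C\subset\mathbb R^d$ with $\log|\mathcal C|\le c_1N$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\Pi x,\Pi\mathcal C)>\rho\big)\ge c_1.$$

*Proof.* Let $t=N^a$ and $y=x+t^{-1/2}z$. By (A2),
$$I(x;y)\ge\tfrac t2\,\mathrm{mmse}(t^{-1/2})\ge \tfrac12c_0N.$$
Let $U$ be a nearest point of $\Pi\mathcal C$ to $\Pi x$ if the distance is at most $\rho$, and let $U=*$ otherwise. Put $\pi=\mathbb P(U=*)$. Since $U$ is a function of $x$,
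$$I(x;y)\le\log(|\mathcal C|+1)+I(x;y\mid U).$$
The values $U\ne*$ contribute at most $\frac t2(\rho^2+\mathbb E|x-\Pi x|^2)$ to the conditional information. Given $U=*$, the second-moment matrix of $x$ is at most $\Sigma/\pi$. By (9), this value contributes at most $\pi C_0(t/\pi)^{1/a}$. Dividing by $N$ gives
$$\frac{c_0}2\le c_1+\frac{\log2}{N}+\frac{c_1^2}2+C_0C_1^{1-a}+C_0\pi^{1-1/a}.$$
For $c_1$ small and $C_1$ large, the first four terms sum to at most $c_0/4$. So $\pi$ is bounded below by a constant independent of $c_1$. Decrease $c_1$ if needed. ∎

**Proof of Proposition 4.2.** Both samplers have the form in Lemma B.1, with $F_i=D_i$ and $s=\sigma$. For later use, we assume only $s\le C\sigma$.

Let $\mathcal C=\{\mathbb Ey^{\mathbf c}\}$. For large $d$ we have $R\le c_1N$, so Lemma B.2 applies. Note that
$$\rho^2/\sigma^2=c_1^2N(k/N)^a .$$
Choosing $c$ small in the condition $N\le ck$ makes this an arbitrarily large multiple of $N$.

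By the Gaussian variance bound, $\mathbb E|\Pi(y^{\mathbf c}-\mathbb Ey^{\mathbf c})|\le C\sigma\sqrt N\le\rho/16$. By concentration, this norm exceeds $\rho/8$ with probability at most $e^{-c'\rho^2/\sigma^2}$. Now use Lemma B.1(i), a union bound over $\mathbf c$, and the inequalities $\sigma\le\rho/8$ and $\rho^2/\sigma^2\le d^a$. They give
$$q\big(\operatorname{dist}(\Pi y,\Pi\mathcal C)>\rho/4\big)\le e^{R-c'\rho^2/\sigma^2}+e^{-d^a}\le e^{-c''\rho^2/\sigma^2}.$$

By Markov's inequality, $\sigma|\Pi z|\le\rho/2$ with probability at least $1/2$. Since $z$ is independent of $x$, Lemma B.2 gives
$$p_\sigma\big(\operatorname{dist}(\Pi y,\Pi\mathcal C)>\rho/2\big)\ge c_1/2 .$$
These two bounds give $\mathrm{TV}\ge c_1/4$. Every coupling must move mass $c_1/4$ by at least $\rho/4$, which gives the bound on $W_2$. The KL bound follows from
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{11}$$
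which holds for every event $E$. ∎

## C Detailed Derivations for Dense Networks

**Proof of Theorem 4.3a.** Fix $1\le\tau\le k^a$.

*Step 1: the loss.* Let $B_i^*=(\Pi_{n_i},0)$, where $n_i=\lceil\min(k_i,\tau^{1/a})\rceil$. For every $\theta$,
$$\mathcal L_i(B_i^*,\theta)=\sigma_i^2n_i+\sum_{n>n_i}\lambda_n\le C_0\big(k_i^{1-a}+\tau^{1/a-1}\big).$$
Also $\|B^*\|^2\le2S\tau^{1/a}$ and $k^{1-a}\le\tau^{1/a-1}$. Lemma 4.1a and (9) give
$$\mathcal L(s)\le C\ell\,\tau^{1/a}/s\qquad(0<s\le\tau).$$
Taking $s=\tau$ in (2) proves the upper bound.

*Step 2: the hidden weights.* By Lemma 4.1b, $\Delta:=\|\Theta(\tau)-\Theta(0)\|$ satisfies $\Delta^2\le C\ell^3\tau^{1/a}$. Each $W_l(\tau)-W_l(0)$ has at most $\Delta^2$ singular values above $1$. Therefore
$$W_l(\tau)=W_l'+U_lQ_l^\top,\qquad\|W_l'\|_{\rm op}\le K+1,\qquad\|U_l\|_{\rm op}\le\Delta,$$
where $Q_l$ has at most $\Delta^2$ orthonormal columns.

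*Step 3: simplicity.* For an integer $m$, let $\kappa(y)$ consist of the vectors $Q_l^\top g_{l-1}(y)$, for $1\le l\le L$, and the top $m$ eigencoordinates of $D_i(y)$. Define $H(y,u)$ by running the network with these quantities replaced by the corresponding entries of $u$. Then $D_i(y)=H(y,\kappa(y))$.

For fixed $u$, each layer is $K(K+2)$-Lipschitz. By Lemma 4.1c, $\|(\mathbf I-\Pi_m)B_i\|_{\rm op}^2\le C_0\tau m^{-a}$. So the Lipschitz constant of $H$ in $y$ is at most
$$\sqrt{C_0\tau m^{-a}}\,\big(1+(K(K+2))^L\big).$$
This is below $1/(10S)$ for some $m=\tilde O(\tau^{1/a})$.

The depth is fixed and every weight matrix has operator norm at most $d^C$. Hence $\kappa$ and $H(y,\cdot)$ are $d^C$-Lipschitz. Thus $D_i$ is $n$-simple with $n\le L\Delta^2+m=\tilde O(\tau^{1/a})$. For $\tau\le k^a/\ell^C$, Proposition 4.2 applies and gives all the lower bounds. ∎

**Proof of Theorem 4.3b.** Take $B_i^*=(\Sigma(\Sigma+\sigma_i^2\mathbf I)^{-1},0)$. Its loss depends only on $\Sigma$, and equals the mmse of $\mathcal N(0,\Sigma)$ at level $\sigma_i$. Moreover,
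$$\|B_i^*\|^2\le\sum_n\min(1,t_i\lambda_n)\le C_0k_i,\qquad \|B^*\|^2\le C_0k/h .$$
Let $I_G$ be the mutual information for this Gaussian law. Combining (2), Lemma 4.1a, and (3) for the Gaussian law gives
$$\mathrm{KL}(p_\sigma\|q_\tau)\le C_0+I_G(\sigma)-I(\sigma)+C_0hk+C_0\frac{k^{a+1}}{h\tau}.$$
The difference $I_G(\sigma)-I(\sigma)$ is the entropy of $\mathcal N(0,\Sigma+\sigma^2\mathbf I)$ minus that of $p_\sigma$. These laws have the same second moments, so the difference equals the KL divergence in the statement. ∎

**Proof of Proposition 4.4.** Let $T=d^a/\ell^C$, $\tau\le T$, and $F_i(y)=D_i(y)-c_iy$. The target of $F_i$ is $(1-c_i)x-c_i\sigma_iz$. Since $w_i\sigma_i^2\le\sigma^2$, the proof of Lemma 4.1c gives
$$B_iB_i^\top\preceq T(\Sigma+\sigma^2\mathbf I).$$

Put $n=\lceil T^{1/a}\rceil$. The readout $((1-c_i)\Pi_n,0)$ has loss at most $\sigma_i^2d+C_0n^{1-a}$. Since $\sigma^2d\le CT^{1/a-1}$, we again obtain $\mathcal L(s)\le C\ell T^{1/a}/s$ for $s\le T$. Also $\mathcal L(0)\le C$, and $T\sigma^2$ is smaller than any required power of $1/\ell$. Steps 2 and 3 above now show that each $F_i$ is $\tilde O(T^{1/a})$-simple.

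Apply Lemma B.1 with $\beta_i=(1+hc_i)/(1+h)$, and let $s$ be as defined there. If the exponent in the definition of $T$ is large enough, then $R=o(d)$.

Let $\Pi'$ project onto the $m=\lfloor d/2\rfloor$ lowest modes. By (A1) and Markov's inequality, there is a constant $C_2$ such that $E=\{|\Pi'y|\le C_2\sigma\sqrt m\}$ has $p_\sigma(E)\ge1/2$.

If $s\le4(C_2+1)\sigma$, the proof of Proposition 4.2 gives $\mathrm{KL}\ge cd$.

Otherwise, Lemma B.1(ii) gives $\mathbb E|\Pi'y^{\mathbf c}|^2\ge\frac9{16}s^2m$ and $\operatorname{Var}|\Pi'y^{\mathbf c}|\le\frac{25}{16}s^2$. Hence $\mathbb E|\Pi'y^{\mathbf c}|\ge s\sqrt m/2$, and concentration gives
$$\mathbb P\big(|\Pi'y^{\mathbf c}|\le s\sqrt m/4\big)\le e^{-m/50}.$$
By Lemma B.1(i), $q_\tau(E)\le e^{R-m/50}+e^{-d^a}$. Now (11) gives $\mathrm{KL}\ge cd$. ∎

## D Detailed Derivations for U-Nets

### D.1 The learning curve: proof of Theorem 5.1a

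Let $B^*_{ij}$ output $y_{j,v}$ when $4^j\le k_i$, and zero otherwise. On the bands used, $\gamma_{ij}^{-2}\le2$, so $\|B^*\|^2\le6JS$. By (A1′), $\mathcal L_i(B_i^*,\theta)\le C_0k_i^{1-a}$ for every $\theta$. Lemma 4.1a and (9) give
$$\mathcal L(s)\le C_0k^{1-a}+C\ell^2/s .$$
With (2), this proves the upper bound. With Lemma 4.1b, it gives, for any constant $C'$,
$$\|\Theta(s)-\Theta(0)\|\le C\ell^2\qquad\text{for }s\le C'\ell^2k^{a-1},\tag{12}$$
where $C$ depends on $C'$.

For the lower bound, work on the event $M^{-1}\sum_m|\omega_m(0)|^2\le C$, which has probability at least $1-e^{-cM}$. Jensen's inequality and the bounded overlap of the windows give
$$4^{-j}\sum_v|P_{j,v}y|^2\le4^r(2r+1)^2|y|^2.$$
A convolution of bounded kernel size has operator norm at most a constant times the Frobenius norm of its kernel. So (12) implies, for some $K'=\tilde O(1)$ and every $j$,
$$4^{-j}\sum_v|\phi_{j,v}(y)-\phi_{j,v}(y')|^2\le K'^2|y-y'|^2 .$$

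By (10), the part of $D_i$ in bands $j\ge j_0$ has squared Lipschitz constant at most
$$K'^2\tau\sum_{j\ge j_0}V_j\le C_0K'^2\tau\,4^{-(a-1)j_0}.$$
This is below $(10S)^{-2}$ for some $j_0$ with $4^{j_0}=\tilde O(\tau^{1/(a-1)})$. Let $\kappa$ be the part of $D_i$ in the other bands. Then $D_i$ is $4^{j_0}$-simple, and Proposition 4.2 finishes the proof. ∎

### D.2 Finitely many local estimators suffice at all scales

Let $\Xi$ be white noise on the plane and put $Y^s=X+s\Xi$. For $n\in\{1,2,\dots,\infty\}$, let $\mathsf m(s,n)$ be the least mean squared error in estimating $x_{0,0}$ from all differences of averages of $Y^s$ over dyadic cells of side $2^{-n}$. For $n=\infty$, all sides are allowed. The function $\mathsf m$ is nondecreasing in $s$ and nonincreasing in $n$.

For finite $n$, let $Y^{s,n}$ be the piecewise constant function given by these averages. Put $Z^{s,n}=P_{0,0}Y^{s,n}/s$.

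Rescale the cell $(j,v)$ to the unit square using (8). The coefficient $x_{j,v}$ becomes $2^{-ja}x_{0,0}$, noise of level $s'$ becomes noise of level $s=2^{ja}s'$, and pixels get side $2^{-(J-j)}$. For $y=x+s'z$, this has two consequences.

First, if the window at $(j,v)$ lies inside the image, then
$$\Big(\frac{x_{j,v}}{s'},\ \frac{P_{j,v}y}{2^js'}\Big)\overset d=\Big(\frac{x_{0,0}}s,\ Z^{s,J-j}\Big).\tag{13}$$
Second, the noisy image is a function of the differences of pixel averages on the plane. So for every $v$,
$$\mathbb E\big|x_{j,v}-\mathbb E[x_{j,v}\mid y]\big|^2\ge4^{-ja}\,\mathsf m(s,J-j).\tag{14}$$
Take $s'=n^{-a/2}$ and $j=\lfloor\log_4n\rfloor$, and sum (14) over $v$. This gives (A2) with $c_0=\mathsf m(2^{-a},\infty)$ whenever that number is positive, as claimed in Section 5.1.

A *ReLU sum* is a map $G(Z)=\sum_\nu\alpha_\nu\,\mathrm{relu}(u_\nu\cdot(Z,1))$ with finitely many terms and $\alpha_\nu\in\mathbb R^3$. By [26], one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$. Applying this to $\mathrm{relu}(u)-\mathrm{relu}(u-1)$ shows that ReLU sums approximate every function in $L^2(\mu)$.

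**Lemma D.1.** *Fix a compact interval $\mathcal I\subset(0,\infty)$ and $h,\eta>0$. For every large enough $r$, there is a finite family $\mathcal G$ of ReLU sums with the following property. For all $s\in\mathcal I$ and all finite $n\ge1$, some $G\in\mathcal G$ satisfies*
$$\mathbb E|x_{0,0}-sG(Z^{s,n})|^2\le\mathsf m\big(s\sqrt{1+h},\,n\big)+\eta s^2.$$

*Proof.* Fix $s_0\in\mathcal I$ and $n_0\le\infty$. By martingale convergence, finitely many differences of cell averages estimate $x_{0,0}$ with error arbitrarily close to $\mathsf m(s_0,n_0)$. We may take the cells to have a common side $2^{-n_1}$, where $n_1$ is finite and $n_1=n_0$ if $n_0<\infty$. Let $O^s$ be the vector of these differences for $Y^s$. By density, there is a ReLU sum $G$ with
$$\mathbb E|x_{0,0}-s_0G(O^{s_0}/s_0)|^2<\mathsf m(s_0,n_0)+\eta s_0^2/2 .$$

Since $G$ is Lipschitz, the left side is continuous in the noise level. For $s$ near $s_0$ we also have $s\sqrt{1+h}\ge s_0$. By monotonicity of $\mathsf m$,
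$$\mathbb E|x_{0,0}-sG(O^s/s)|^2\le\mathsf m(s\sqrt{1+h},n)+\eta s^2$$
for all $s$ near $s_0$. This holds for $n=n_0$ if $n_0$ is finite, and for all $n\ge n_1$ if $n_0=\infty$.

These pairs $(s,n)$ form a neighbourhood of $(s_0,n_0)$ in the compact space $\mathcal I\times\{1,2,\dots,\infty\}$. Take a finite subcover. Choose $r$ at least as large as every $n_1$ that occurs, and so large that the window contains every cell used. Then each $O^s/s$ is a fixed linear function of $Z^{s,n}$ for all $n\ge n_1$. Absorb this linear map into $G$. ∎

### D.3 Learning the field: proof of Theorem 5.1b,c

Fix $A>1$ and $\eta\in(0,1)$, to be chosen below. At noise level $i$, call band $j$ *coarse* if $4^j<k_i/A$, *fine* if $4^j>Ak_i$, and *critical* otherwise. On critical bands, $s=2^{ja}\sigma_i$ lies in $\mathcal I=[A^{-a/2},A^{a/2}]$. Take $r$ and $\mathcal G$ from Lemma D.1.

*Step 1: realizing the estimators.* Fix a small $\delta>0$. For each of the finitely many vectors $u_\nu$ occurring in $\mathcal G$, let
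$$\mathcal M_\nu=\{m:|\omega_m(0)-u_\nu|\le\delta\}.$$
By Hoeffding's inequality, all these sets have size at least $cM$ with probability at least $1-Ce^{-cM}$.

On a critical band, take the $G$ that Lemma D.1 assigns to $(s,J-j)$. Let $B_{ij}^*$ give channel $m$ of $\psi$ the weight
$$\gamma_{ij}^{-1}M^{1/2}\sum_\nu\alpha_\nu\frac{\mathbf 1[m\in\mathcal M_\nu]}{|\mathcal M_\nu|},$$
and give all other features weight zero. Since $\gamma_{ij}^{-2}\le1+A$, we have $\|B_{ij}^*\|\le C$, independently of $M$.

Put $Z=P_{j,v}y/(2^j\sigma_i)$. Suppose the filters have moved by at most $\Delta$ in total norm. At an interior position, the output of this head differs from $\sigma_iG(Z)$ by at most
$$\sigma_i\sum_\nu|\alpha_\nu|\,\big(\delta+\Delta/\sqrt{cM}\big)\,|(Z,1)| .$$

Let $T=C'\ell^2k^{a-1}$. By (12) and $M\ge C\ell^4$, we have $\Delta/\sqrt{cM}\le\delta$ throughout $[0,T]$. The second moment of $Z$ is uniformly bounded, because $s\in\mathcal I$ and $Z^{s,n}=Z^{s,r}$ for $n\ge r$. The mean squared error of $\sigma_iG(Z)$ is at most $C\sigma_i^2$. So we can fix $\delta$, depending only on $X$, $A$, $\eta$, $r$ and $\mathcal G$, such that the discrepancy adds at most $\eta\sigma_i^2$ to that error.

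Now apply (13), Lemma D.1, and (14) at level $\sigma_{i-1}=\sigma_i\sqrt{1+h}$. At every interior critical position, the head's error is at most the optimal error for that coefficient at level $\sigma_{i-1}$, plus $2\eta\sigma_i^2$. There are at most $C_0Ak_i$ such positions.

*Step 2: the other coefficients.*

- On coarse bands, let $B^*$ output $y_{j,v}$. The total error is at most $C_0A^{-1}k_i\sigma_i^2$.
- On fine bands, let it output zero. By (A1′), the total error is at most $C_0A^{1-a}k_i\sigma_i^2$.
- A critical band has at most $4r2^j$ boundary positions. The output there is zero, and each has error $\mathbb E|x_{j,v}|^2\le C\sigma_i^2$.

Hence $\|B_i^*\|^2\le C\ell$, and for all hidden parameters $\theta$ visited during $[0,T]$,
$$\mathcal L_i(B_i^*,\theta)\le\mathrm{mmse}(\sigma_{i-1})+\sigma_i^2\Big[C_0\big(A^{-1}+A^{1-a}+A\eta\big)k_i+C\sqrt{k_i}\Big].\tag{15}$$

*Step 3: conclusion.* Apply Lemma 4.1a at time $T$, and use $\mathcal L(\tau)\le\mathcal L(T)$ for $\tau\ge T$. With (2), (3) and (9), this gives
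$$\mathcal E(\tau)\le C_0\big(h+A^{-1}+A^{1-a}+A\eta\big)+\frac C{\sqrt k}+\frac{C\ell^2k^{a-1}}T .$$
Choose $h$ and $A$, and then $\eta$, so that the first term is at most $\varepsilon/3$. The constants in the other two terms do not depend on $C'$. Each of these terms is at most $\varepsilon/3$ once $k$ and $C'$ are large. Finally choose the constant in $M\ge C\ell^4$. This proves (b).

For (c), the added features form a fixed $\tilde O(1)$-Lipschitz map, by App. D.1, so they are allowed in (4). A dense readout realizes the same denoiser using one copy of each head per position. Its squared norm at level $i$ is at most $C\sum_{4^j\le Ak_i}4^j\le Ck_i$. The filters are frozen, so (15) holds at all times. The last term in Step 3 becomes $Ck^a/\tau$, which proves (c). ∎

## E Detailed Derivation of the Order within One Run

**Proof of Corollary 5.2.** (a) Under the constraint, the features are $\tilde O(1)$-Lipschitz at all times. By Lemma 4.1c, the dense denoisers are $\tilde O(\tau^{1/a})$-simple. By (10), the U-Net denoisers are $\tilde O(\tau^{1/(a-1)})$-simple. Apply Proposition 4.2 to the first $n$ steps. It gives $\mathcal E_n(\tau)\ge c(k_n/N)^{a-1}$, which is at least $1$ when $\tau\le T_n/\ell^C$.

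(b) Average (2), for the first $n$ steps, over $[0,\tau]$. Use the per-level bound of Lemma 4.1a with the readouts of App. D.3. Their losses contribute at most $2\varepsilon/3$ to $\mathcal E_n$, as in Step 3 there. Since $\sum_{i<n}ht_i\le k_n^a$, the remaining term is at most
$$\frac{S\,k_n^{a-1}}{4\tau}\max_{i<n}\|B_i^*\|^2 .$$
The maximum is at most $C\ell$ for the U-Net and $Ck_n$ for the dense network. So this term is at most $\varepsilon/3$ when $\tau\ge\ell^CT_n$.

For Gaussian data, the same upper bound follows with the linear readouts used for Theorem 4.3b. For the lower bound, let $\mathcal L_*=\sum_iw_i\,\mathrm{mmse}(\sigma_i)$, and restrict those readouts to the top $\lceil\tau^{1/a}\rceil$ modes. Their loss is at most $\mathcal L_*+C_0\tau^{1/a-1}$, and their total squared norm is at most $2S\tau^{1/a}$. Lemma 4.1a,b then give $\|\Theta(\tau)-\Theta(0)\|^2\le C\ell^3\tau^{1/a}$. Steps 2 and 3 of App. C apply without any constraint on the hidden weights. ∎
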